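# Accuracy limit for shaping waves without knowing the reaction kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traveling waves in reaction-diffusion systems can be shaped by open-loop signals computed from the wave profile, the velocity and the diffusion coefficients alone. We show that, in general, such a control cannot be weak, accurate and stable at once. We construct two arbitrarily close kinetics, with two species and equal diffusion coefficients, that share the same stable front. Both systems are to follow a gently curved protocol that falls behind the free wave at a small rate $\epsilon$, under a common additive signal of amplitude at most $\delta$. For $\delta$ above a constant multiple of $\epsilon$, the smallest long-time uniform error compatible with Lyapunov stability is of order $\sqrt\epsilon+\epsilon/\delta$. Either system alone admits error and amplitude of order $\epsilon$. For every stable wave with equal diffusion coefficients, an error of order $\sqrt\epsilon$ is reached by shaking the protocol. All results are proved for the full equations in two dimensions.

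## I. Introduction

A stable front or pulse responds to weak forcing mainly by moving. Its displacement is determined by the response function, and the curve marking its position obeys a phase diffusion equation [1]. The response function depends on the reaction kinetics, which are often poorly known. The wave profile is much easier to measure.

Löber and Engel observed that the profile and velocity suffice to steer a one-dimensional wave [2]. Löber, Martens and Engel extended the method to the shape of two-dimensional waves, discussed its stability qualitatively, and left a rigorous treatment open [3]. Later work compared it with optimal control [4] and applied it to spots [5].

The closest earlier result is Löber's analysis of the reduced one-dimensional equation of motion [6]. When a scalar front is slowed down, its intended position is unstable. The front escapes or settles at a finite distance from the protocol. This limits the accuracy of one particular signal, and leaves open whether a better one can be built from the same data. For oscillators, common signals that entrain an ensemble have been designed from a known response function [7]. For unforced systems, multidimensional stability and the validity of the phase equation are established in [8, 9].

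In this article we prove a lower bound that applies to every signal, of any form, frequency and amplitude. We construct two kinetics that give identical data, so any method using only these data must apply the same signal to both. They are arranged so that a restoring force on the first wave pushes the second wave off course.

Sec. II defines the problem and states the equation of motion with error bounds. The two kinetics are constructed in Sec. III, and the lower bound is proved in Sec. IV. Sec. V gives controls that attain it, and Sec. VI contains conclusions. Three technical derivations are placed in the appendices.

## II. Equation of motion for controlled waves

We study $n$ species with equal diffusion coefficients, scaled to one, under additive control,
$$\partial_tu=\Delta u+R(u)+f(x,y,t).\tag{1}$$
The domain is $\mathbb R\times(0,L_y)$ with Neumann boundary conditions. The kinetics $R$ is smooth, and $f$ is measurable and bounded on bounded time intervals. Solutions are mild solutions in the bounded uniformly continuous functions.

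Let $U(\xi)$ be a front or pulse, $U''+cU'+R(U)=0$, and put
$$A=R'(U),\qquad \mathcal L=\partial_\xi^2+c\partial_\xi+A .$$
We call $R$ *compatible* with $(U,c)$ if, in addition, $0$ is an algebraically simple eigenvalue of $\mathcal L$ and the remaining spectrum lies in a half-plane $\operatorname{Re}\lambda\le-\gamma_0<0$.

The following facts are standard [10, 11]. Compatibility means the same in $L^2$ and in the supremum norm. The response function $W$, defined by $\mathcal L^\dagger W=0$ and $\langle W,U'\rangle=1$, decays exponentially with all derivatives, as does $U'$. With $P=U'\langle W,\cdot\rangle$, the semigroup $e^{t(\mathcal L-P)}$ decays exponentially in the supremum norm.

The Wronskian $W\cdot U''-W'\cdot U'+cW\cdot U'$ is constant and therefore zero. Equivalently,
$$(W\cdot U')'=c\,W\cdot U'+2\,W\cdot U''.\tag{2}$$
Integrating Eq. (2) and differentiating $\mathcal L^\dagger W=0$ give
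$$\langle W',U'\rangle=-\langle W,U''\rangle=\frac c2,\qquad \mathcal L^\dagger W'=-A'^TW.\tag{3}$$
The first identity is Kuramoto's [1].

The desired state is $u_d=U(x-\phi(y,t))$. A *protocol* is a smooth $\phi$ with $\phi_y=0$ at the walls and
$$|\phi_t-c|+|\phi_{yy}|\le\Lambda\epsilon,\qquad L_y\le\Lambda\epsilon^{-1/2},\tag{4}$$
where $\Lambda$ is fixed. These are the time and space scales of the phase equation in [3], and they imply $|\phi_y|\le\Lambda^2\sqrt\epsilon$. The protocol is *lagging* if
$$\limsup_{t\to\infty}\frac{ct-\phi(0,t)}{t}\ge\epsilon.\tag{5}$$
An example is $\phi=(c-\epsilon)t+\cos(\sqrt\epsilon\,y)$ with $L_y=2\pi/\sqrt\epsilon$.

We write $\|\cdot\|$ for the spatial supremum norm, $\|z\|_1=\|z\|+\|z_y\|$, and $[z]=\limsup_{t\to\infty}\|z\|$. The quantity $[z]_1$ is defined likewise. A solution is *stable* if it is Lyapunov stable in $\|\cdot\|$ against perturbations made at each time $t_0\ge0$. No rate or uniformity is required.

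For a set $\mathcal K$ of compatible kinetics, let $\eta_{\rm opt}(\mathcal K,\delta)$ be the infimum of all $\eta$ with the following property:

> There is one signal with $[f]\le\delta$ under which every $R\in\mathcal K$ has a stable solution with $[u-u_d]\le\eta$.

The value $\delta=\infty$ is allowed. Throughout, constants in $C$ and $O(\cdot)$ depend only on the kinetics, the wave and $\Lambda$, and $\epsilon$ is sufficiently small.

Given a curve $x=\psi(y,t)$, set
$$\square=\partial_t-\partial_y^2,\qquad\sigma=\square\psi-c,\qquad\mathcal H=\partial_t-\Delta-A(x-\psi).$$
Functions $V$ of $\xi$ are evaluated at $x-\psi$, and $\langle V,z\rangle=\int V(x-\psi)\cdot z\,dx$. For a scalar $a(y,t)$, the chain rule and integration by parts give
$$\square\langle V,z\rangle=\langle V,\mathcal Hz\rangle+\langle\mathcal L^\dagger V-\sigma V'-\psi_y^2V'',z\rangle+2\psi_y\langle V',z_y\rangle,\tag{6}$$
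$$\mathcal H(aV)=(\square a)V-a(\mathcal LV+\sigma V'+\psi_y^2V'')+2a_y\psi_yV'.\tag{7}$$

Deformations of the profile relax quickly, as shown in Appendix A.

**Lemma 1.** *There are $\delta_0,\nu>0$ with the following property. If $\psi$ and $z$ satisfy Neumann conditions, $|\sigma|+|\psi_y|\le\delta_0$ and $\langle W,z\rangle=0$ on $[t_0,t]$, then*
$$\|z(t)\|_1\le Ce^{-\nu(t-t_0)}\|z(t_0)\|_1+C\sup_{t_0\le s\le t}e^{-\nu(t-s)}\|\mathcal Hz(s)\|.$$

A perturbation $v$ of a controlled wave obeys an equation $\mathcal Hv=Bv$ with a small matrix $B$. Write $v=aU'+z$ with $a=\langle W,v\rangle$, and put $\beta=\langle W,U'''\rangle$. Eqs. (3) and (6) give
$$\square a=c\psi_ya_y+ka+E,\tag{8}$$
where
$$k=\langle W,BU'\rangle-\frac c2\sigma+\beta\psi_y^2,\qquad E=\langle W,Bz\rangle-\langle\sigma W'+\psi_y^2W'',z\rangle+2\psi_y\langle W',z_y\rangle.$$
Eq. (7) gives
$$\mathcal Hz=Bv-(\square a)U'+(\sigma a-2\psi_ya_y)U''+\psi_y^2aU'''.\tag{9}$$
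When $|B|+|\sigma|+|\psi_y|$ is small, the terms on the right containing $z$ can be absorbed in the weighted supremum of Lemma 1. Hence
$$\|z(t)\|_1\le Ce^{-\nu(t-t_0)}\|z(t_0)\|_1+C\sup_{t_0\le s\le t}e^{-\nu(t-s)}\big\|(|B|+|\sigma|+\psi_y^2)|a|+|\psi_ya_y|\big\|.\tag{10}$$
For any $\Theta(y,t)$, the function $b=e^\Theta a$ satisfies
$$\square b=(c\psi_y-2\Theta_y)b_y+(k+\square\Theta+\Theta_y^2-c\psi_y\Theta_y)b+e^\Theta E.\tag{11}$$

To allow large signals, we split a solution of Eq. (1) as $u=\tilde u+h$, where $\tilde u$ is a classical Neumann solution of
$$\partial_t\tilde u=\Delta\tilde u+R(\tilde u+h)+g.\tag{12}$$
Appendix B derives the following equation of motion.

**Lemma 2.** *There is $\delta_1>0$ with the following property. Suppose that $d:=\epsilon+[h]+[g]\le\delta_1$ and $[\tilde u-u_d]_1\le\delta_1$. For large $t$ one has $\tilde u=U(x-\psi)+w$, where $\psi$ and $w$ satisfy Neumann conditions and $\langle W,w\rangle=0$. With $\chi=\psi-\phi$,*
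$$[\chi]\le C[\tilde u-u_d],\qquad[\sigma]+[w]_1\le Cd,\qquad[\chi_y]^2\le Cd\,[\chi].\tag{13}$$
*Moreover, with $B=R'(u)-A$,*
$$\sigma=\frac c2\psi_y^2-\langle A^TW,h\rangle-\langle W,g\rangle+O(d^2+d|\psi_y|),\tag{14}$$
$$k+\square\langle W',w\rangle=\langle(A^TW)',h\rangle+\langle W',g\rangle+O(d^2+d|\psi_y|).\tag{15}$$
*If $\tilde u(0)=u_d(0)$, the same holds on any interval $[0,t_1]$, with $[\cdot]$ read as the supremum over that interval.*

## III. Two kinetics with the same wave

Eq. (14) shows that the drift of a wave is measured by $W$. Eq. (15) shows that the restoring force is measured by $W'$. We therefore seek two compatible kinetics whose response functions obey
$$W_2=W_1+\mu\Big(W_1'-\frac c2W_1\Big),\qquad\mu\ne0.\tag{16}$$

Let $\Gamma:[-1,1]\to\mathbb R^n$ be a smooth embedding, and take
$$U(\xi)=\Gamma(s),\qquad s=-\tanh\xi,\qquad0<c<2.$$
Then $\partial_\xi=H\partial_s$ with $H=s^2-1$. Primes on functions of $s$ denote $\partial_s$. We consider candidates
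$$W=e^{c\xi}H(s)\Omega(s),\qquad\Omega\text{ smooth on }[-1,1].\tag{17}$$
They decay exponentially, and this class is closed under $\partial_\xi$.

**Lemma 3.** *If $W$ has the form (17), satisfies Eq. (2) and $\langle W,U'\rangle=1$, and $r:=\Omega\cdot\Gamma'>0$ on $[-1,1]$, then $W$ is the response function of a compatible kinetics.*

*Proof.* Define smooth vectors $F(s)$ and $G(s)$ by
$$F=-U''-cU',\qquad e^{c\xi}HG=-W''+cW'.$$
Differentiating the vanishing Wronskian gives $\Omega\cdot F'=G\cdot\Gamma'$. Set $\omega=\Omega/r$, $\Pi=1-\Gamma'\omega^T$, and
$$J=F'\omega^T+r^{-1}\Gamma'G^T\Pi-K\Pi.\tag{18}$$
Since $\Pi\Gamma'=0$ and $\Omega^T\Pi=0$, we have $J\Gamma'=F'$ and $J^T\Omega=G$.

Extend $\Gamma,F,J$ smoothly to $\mathbb R$, and extend the inverse of the original arc to a smooth function $s(u)$ on $\mathbb R^n$. Define
$$R(u)=F(s(u))+J(s(u))\big(u-\Gamma(s(u))\big).$$
On the arc, $R=F$ and $R'=J$. Thus $U$ is a wave with velocity $c$, and $\mathcal L^\dagger W=0$. Appendix C proves the spectral condition for large $K$. ∎

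**Theorem 1.** *Let $0<c<2$. Suppose that $\Gamma',\Gamma'',\Gamma'''$ are linearly independent on $[-1,1]$, or that $n=2$ and*
$$\Gamma=(s,\gamma(s)),\qquad\gamma''=(2-s^2)^{1/4}e^{s^4/4-s^2}.$$
*For all small $\mu\neq0$ there are compatible kinetics $R_1,R_2$ satisfying Eq. (16). As $\mu\to0$, $R_2\to R_1$ locally uniformly with all derivatives.*

*Proof.* Put $j=s^3-2s$, and choose a smooth $\omega$ with
$$\omega\cdot\Gamma'=1,\qquad\omega\cdot\Gamma''=j,\qquad\omega\cdot\Gamma'''=j^2+s^2/2.$$
In the first case this is possible by linear independence. In the second, the first two conditions determine $\omega$, and the third follows from $j\gamma'''/\gamma''=j^2+s^2/2$.

Let $r>0$ solve $r'=2jr$. Define $W_1$ by Eq. (17) with $\Omega=r\omega$, scaling $r$ so that $\langle W_1,U'\rangle=1$. The products $\rho_i=e^{-c\xi}W_1\cdot\partial_\xi^{i+1}U$ are
$$\rho_0=H^2r,\qquad\rho_1=\rho_0(2s+Hj),$$
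$$\rho_2=\rho_0\big(4s^2+2H+6sHj+H^2(j^2+s^2/2)\big).$$
Thus $\partial_\xi\rho_0=2\rho_1$, which is Eq. (2) for $W_1$. Since $1+sj=H^2$ and $j'-s^2=2H$, we also have
$$\partial_\xi\rho_1-2\rho_2=\rho_0H\big(H(j'-s^2)-2(1+sj)\big)=0.$$
This says that $(W_1\cdot U'')'=cW_1\cdot U''+2W_1\cdot U'''$. Subtracting it from the derivative of Eq. (2) shows that $W_1'$ satisfies Eq. (2) as well.

Consequently $W_2$, defined by Eq. (16), satisfies Eq. (2). It is normalized by Eq. (3), and its function $r$ is positive for small $\mu$. Apply the construction of Lemma 3 to both functions with the same $K$, chosen large enough for $W_1$. The matrix (18) depends smoothly on $\mu$. The spectral gap and the simplicity of the zero eigenvalue persist under this small bounded perturbation. ∎

## IV. Limit of accuracy

**Theorem 2.** *Let $c>0$, and let $R_1,R_2$ be compatible with the same wave and satisfy Eq. (16). For small $\epsilon$, every lagging protocol and every $\delta\in[\epsilon,\infty]$,*
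$$\eta_{\rm opt}(\{R_1,R_2\},\delta)\ge\frac1C\Big(\sqrt\epsilon+\frac\epsilon\delta\Big).$$

*Proof.* Let $\zeta>0$ be a small constant, fixed at the end, and let $\epsilon\le\zeta^4$. Suppose that a signal with $[f]\le\delta$ has solutions $u_1,u_2$ with
$$[u_i-u_d]\le\eta:=\zeta^2\max(\sqrt\epsilon,\epsilon/\delta).$$
Note that $\epsilon\le\eta\le\zeta^2$. We show that $u_1$ is not stable.

*Filtering the signal.* Let $h$ be the Neumann solution of $(\partial_t-\Delta+1)h=f$ with $h(0)=0$. It is the same for both systems, it is Hölder continuous, and $[h]\le\delta$. The function $\tilde u_i=u_i-h$ solves Eq. (12) classically for $t>0$, with $g=h$. By Eq. (4),
$$(\partial_t-\Delta+1)(\tilde u_i-u_d)=R_i(u_i)-R_i(u_d)+u_i-u_d+O(\epsilon).$$
Heat kernel bounds give $[\tilde u_i-u_d]_1\le C\eta$, and therefore $[h]\le C\eta$.

Lemma 2 now applies to both systems, with $d\le C\min(\delta,\eta)$. In particular,
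$$\eta d\le C\zeta^2\epsilon,\qquad d\le C\zeta\sqrt\epsilon.$$
After some time $t_0$, the two curves therefore obey
$$\psi_i-\phi=O(\eta),\qquad\partial_y(\psi_i-\phi)=O(\zeta\sqrt\epsilon),\tag{19}$$
and the remainders in Eqs. (14) and (15) are $O(\zeta\epsilon)$.

*Comparing the two waves.* From now on $\psi=\psi_1$, and all brackets are centered on this curve. Put
$$Z_i=(A_i^T+1)W_i=W_i+cW_i'-W_i''.$$
The last expression has constant coefficients, so Eq. (16) implies
$$Z_1'=\frac c2Z_1+\frac{Z_2-Z_1}{\mu}.\tag{20}$$
Recentering $\langle Z_2,h\rangle$ from $\psi_2$ to $\psi_1$ changes it by $O(\eta d)$. Eqs. (14) and (19) thus give
$$\langle Z_i,h\rangle=\frac c2\psi_y^2-\square(\psi_i-ct)+O(\zeta\epsilon),\qquad i=1,2.$$
For the first system, the right side of Eq. (15) is $\langle Z_1',h\rangle+O(\zeta\epsilon)$. Using Eq. (20), we eliminate the signal and obtain
$$k+\square\Theta=\frac{c^2}4\psi_y^2+O(\zeta\epsilon),\qquad\Theta=\frac c2(\psi_1-ct)+\frac{\psi_2-\psi_1}\mu+\langle W_1',w_1\rangle.\tag{21}$$
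With $\vartheta(t)=\frac c2(\phi(0,t)-ct)$, Eqs. (4), (13) and (19) give
$$\Theta=\vartheta+O(1),\qquad\dot\vartheta=O(\epsilon),\qquad\Theta_y=\frac c2\psi_y+O(\zeta\sqrt\epsilon).\tag{22}$$

*A growing perturbation.* Suppose that $u_1$ is stable. Perturb it at time $t_0$ by $v=\alpha e^{-\Theta}U'$, with $\alpha>0$ so small that $\|v\|\le\epsilon^2$ for all later times. The exact difference of the two solutions satisfies $\mathcal Hv=Bv$, with
$$B=R_1'(u_1)-A_1+O(\epsilon^2)=O(d).$$
Eq. (21) remains valid for this $B$. Initially $z=0$ and $b=e^\Theta a=\alpha$.

Define
$$\kappa=\epsilon\min\Big(\frac c4,\frac1{2\Lambda^2}\Big),\qquad N(t)=\sup_{t_0\le s\le t}e^{-\kappa(t-s)}\big(\|b(s)\|+\epsilon^{-1/2}\|b_y(s)\|\big).$$
Eqs. (10) and (22) give $e^\vartheta\|z\|_1\le CdN$. Hence $|e^\Theta E|\le C\sqrt\epsilon\,dN\le C\zeta\epsilon N$. In Eq. (11), the coefficient of $b_y$ is $O(\zeta\sqrt\epsilon)$, and that of $b$ is
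$$\Big(\Theta_y-\frac c2\psi_y\Big)^2+O(\zeta\epsilon)=O(\zeta\epsilon).$$
Thus
$$\|\square b\|\le C\zeta\epsilon N.\tag{23}$$

The Neumann heat semigroup satisfies $\|\partial_ye^{\tau\partial_y^2}\|\le C\tau^{-1/2}e^{-\tau/L_y^2}$, and $L_y^{-2}\ge2\kappa$. Since $N(t-\tau)\le e^{\kappa\tau}N(t)$ and $b(t_0)$ is constant, Duhamel's formula gives $\|b_y\|\le C\zeta\sqrt\epsilon\,N$.

Let $m(t)$ be the mean of $b$ over $y$. Then $\|b\|\le|m|+L_y\|b_y\|$, so for small $\zeta$,
$$N(t)\le2\sup_{t_0\le s\le t}e^{-\kappa(t-s)}|m(s)|.$$
Average Eq. (23) over $y$ and fix $\zeta$ small enough. The function $q=e^{\kappa(t-t_0)}m$ then satisfies
$$\dot q\ge\kappa q-\frac\kappa2\sup_{t_0\le s\le t}|q(s)|,\qquad q(t_0)=\alpha.$$
Its derivative is positive initially and cannot have a first zero. Hence $q\ge\alpha$, and
$$\|v(t)\|\ge\frac\alpha C\exp\Big(\frac c2\big(ct-\phi(0,t)\big)-\kappa(t-t_0)\Big).$$
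Since $\kappa\le c\epsilon/4$, Eq. (5) makes the right side unbounded. This contradicts $\|v\|\le\epsilon^2$. ∎

## V. Shaping waves at the limit of accuracy

**Theorem 3.** *The following hold for small $\epsilon$ and every protocol (4), lagging or not.*

*(a) For each compatible $R$, one has $\eta_{\rm opt}(\{R\},C\epsilon)\le C\epsilon$.*

*(b) For a compatible pair satisfying Eq. (16), and $\delta\ge C\epsilon$,*
$$\eta_{\rm opt}(\{R_1,R_2\},\delta)\le C(\sqrt\epsilon+\epsilon/\delta).$$

*(c) Let $\psi=\phi+M^2\sqrt\epsilon\,\sin(t/M)$ and*
$$f=(c-\psi_t+\psi_{yy})\,U'(x-\psi)-\psi_y^2\,U''(x-\psi).\tag{24}$$
*For each compatible $R$ there is $M_0=M_0(R,U,\Lambda)$ such that $U(x-\psi)$ is an exponentially stable solution whenever $M_0\le M\le\epsilon^{-1/4}$. The amplitude is $O(M\sqrt\epsilon)$ and the error is $O(M^2\sqrt\epsilon)$.*

Eq. (24) is the control of [3] applied to a shaken protocol, with its term $\frac c2\psi_y^2U'$ replaced by one that makes the solution exact. Stabilization by shaking goes back to Kapitza [12] and to vibrational control [13].

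All three proofs use one stability criterion. Suppose that $|B|+|\sigma|+|\psi_y|\le C/M$ and $0<\kappa\le\nu/2$. For a solution of the linearized equation with $\|v(t_0)\|_1\le1$, write
$$\tau=t-t_0,\qquad S=\sup_{t_0\le t\le t_1}e^{\kappa\tau}\|v\|_1.$$
Eq. (10) gives
$$\|z\|_1\le Ce^{-\nu\tau}+C\sup(|B|+|\sigma|+|\psi_y|)\,Se^{-\kappa\tau}.\tag{25}$$
Suppose further that, for some $\Theta=O(1)$ satisfying Neumann conditions, Eq. (11) takes the form
$$\square b=(c\psi_y-2\Theta_y)b_y-2\kappa b+O\Big(e^{-\nu\tau}+\frac\kappa MSe^{-\kappa\tau}\Big).\tag{26}$$
The maximum principle and Eq. (25) yield $\|v\|\le C(1+S/M)e^{-\kappa\tau}$. Parabolic smoothing gives the same bound for $\|v\|_1$. For large $M$ it follows that $S\le C$, independently of $t_0$ and $t_1$. The linearized evolution therefore decays uniformly at rate $\kappa$. Duhamel's formula for the quadratic remainder then gives local exponential stability.

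*Proof of (a).* We have $A'^TW\not\equiv0$. Otherwise Eq. (3) would make $W'$ a multiple of $W$, which is impossible for a function decaying at both ends. Choose $X\in C_c^\infty$ with $\langle A'^TW,X\rangle=-1$. Set
$$u=(U+M\epsilon X)(x-\phi),\qquad f=\partial_tu-\Delta u-R(u).$$
For $M\sqrt\epsilon\le1$ and $\psi=\phi$, we obtain
$$f=O(M\epsilon),\qquad|B|+|\sigma|+|\psi_y|=O(\sqrt\epsilon),\qquad k=-M\epsilon+O(\epsilon).$$
Eq. (25) gives $E=O(e^{-\nu\tau}+\epsilon Se^{-\kappa\tau})$. Thus Eq. (26) holds with $\Theta=0$ and $\kappa=M\epsilon/2$. Fix $M$ large. ∎

*Proof of (b).* The functions $W_1,W_1',W_1''$ are linearly independent, because no nonzero solution of a constant-coefficient equation decays at both ends. We can therefore choose $p\in C_c^\infty$ with
$$\langle W_1,p\rangle=\langle W_1',p\rangle=\langle W_2,p\rangle=0,\qquad\langle W_2',p\rangle=-1.$$
Let $X_0$ be a bounded solution of $\mathcal L_1X_0=-p$. By Eq. (3), $\langle A_1'^TW_1,X_0\rangle=0$. For $\epsilon\le\lambda\le\sqrt\epsilon$, take
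$$u_1=(U+\lambda X_0+M\epsilon X)(x-\phi),$$
with $X$ chosen for $R_1$ as in (a). Let $f$ be the signal that makes $u_1$ an exact solution. The bounds on $B$ and $k$ in (a) are unchanged, so $u_1$ is stable for a fixed large $M$. Eq. (7) gives
$$f=\lambda p(x-\phi)+O(\epsilon).$$

Start the second system at $u_2(0)=u_d(0)$. As long as $\|u_2-u_d\|_1$ stays below a small fixed threshold, Lemma 2 applies with $h=0$, $g=f$ and $d=O(\lambda)$. At a spatial extremum of $\chi$ we have $\psi_y=\phi_y$, and Eq. (14) becomes
$$\square\chi=-\lambda\big(\chi+O(\chi^2)\big)+O(\epsilon).$$
The maximum principle gives $|\chi|\le C\epsilon/\lambda$. Eq. (13) then gives $|\chi_y|\le C\sqrt\epsilon$ and $\|w\|_1\le C\lambda$. Therefore $\|u_2-u_d\|_1\le C\epsilon/\lambda$. If $\lambda/\epsilon$ exceeds a large constant, the threshold is never reached, and these bounds hold for all times.

With $\Theta=\langle W_2',w\rangle$, Eq. (15) reads $k+\square\Theta=-\lambda+O(\epsilon)$, and $|\Theta|+|\Theta_y|=O(\sqrt\epsilon)$. Hence Eq. (26) holds with $\kappa=\lambda/2$ and with $\lambda/\epsilon$ in the role of $M$. Thus $u_2$ is stable.

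The amplitude is at most $C_1\lambda$, and both errors are $O(\epsilon/\lambda)$. Take $\lambda=\min(\delta/C_1,\sqrt\epsilon)$. ∎

*Proof of (c).* Substitution shows that $U(x-\psi)$ solves Eq. (1), so $B=0$. Put $\theta=\psi-\phi$, $\lambda=M\sqrt\epsilon$ and $\kappa=\lambda^2/16$. Then
$$\dot\theta=\lambda\cos(t/M),\qquad\sigma=\dot\theta+O(\epsilon),\qquad|\ddot\theta|\le\sqrt\epsilon,\qquad\lambda^2\le\sqrt\epsilon,\qquad\lambda\le1/M.$$
Define $Y=-\frac12(\xi-\xi_0)U'$ with $\xi_0=\langle W,\xi U'\rangle$. Writing Eq. (2) as $2W'\cdot U'=(\partial_\xi+c)(W\cdot U')$, we find
$$\mathcal LY=-U''-\frac c2U',\qquad\langle W,Y\rangle=0,\qquad\langle W',Y\rangle=\frac14.$$
By Eqs. (7)–(9), both $\mathcal Hz$ and $\mathcal H(\dot\theta aY)$ equal
$$\dot\theta a\Big(U''+\frac c2U'\Big)+O\big(\sqrt\epsilon\,\|v\|_1+\lambda\|z\|_1\big).$$
Lemma 1 and Eq. (25) therefore give
$$\|z-\dot\theta aY\|\le Ce^{-\nu\tau}+C\sqrt\epsilon\,Se^{-\kappa\tau}.$$
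Inserting this in $E$ turns Eq. (8) into
$$\square a=c\psi_ya_y-\Big(\frac c2\dot\theta+\frac14\dot\theta^2\Big)a+O\big(e^{-\nu\tau}+\lambda\sqrt\epsilon\,Se^{-\kappa\tau}\big).$$
The function $\Theta=\int_0^t(\frac c2\dot\theta+\frac14\dot\theta^2-\frac18\lambda^2)\,dt'$ is $O(1)$, and $\lambda\sqrt\epsilon=16\kappa/M$. This proves Eq. (26). ∎

## VI. Conclusions

For the pairs of Theorem 1 and every lagging protocol, Theorems 2 and 3 determine the optimal error up to constant factors:
$$\eta_{\rm opt}(\{R_1,R_2\},\delta)\asymp\sqrt\epsilon+\frac\epsilon\delta,\qquad C\epsilon\le\delta\le\infty.$$

The signal of [3] has amplitude $O(\epsilon)$. No modification of that size which uses only the profile, the velocity and the diffusion coefficients can guarantee stability together with an error tending to zero. Thus a finite error, found for one signal in [6], is in general unavoidable. Stronger signals help until the amplitude reaches order $\sqrt\epsilon$. Beyond that point, additional amplitude gains at most a constant factor.

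The exponent $1/2$ is optimal for equal diffusion coefficients. The signal (24) with one fixed $M$ serves any finite set of compatible kinetics. If $M$ diverges arbitrarily slowly as $\epsilon\to0$, it eventually serves each compatible kinetics and requires no information about it.

Two species are the minimum for the obstruction. For one species, $U$ and $c$ determine $R$ on the range of the monotone profile. The solution in Theorem 3(a) stays in that range, so its signal can be computed from the measured data.

The lower bound is a worst-case statement over kinetics, and its constant depends on the pair. It concerns the uniform error at long times, additive control, and curves that are graphs. We have not treated closed curves or state-dependent coupling, nor determined whether unequal diffusion coefficients can force a larger error.

## Appendix A: Relaxation of profile deformations

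We prove Lemma 1 by freezing coefficients. Extend all functions evenly across the walls. Since $Pz=0$,
$$\partial_tz=\Delta z+(A-P)z+\mathcal Hz,$$
with $A$ and $P$ centered on $\psi$. Let $\mathcal S(t,s)$ be the evolution operator of the homogeneous equation. Its norm is at most $e^{C(t-s)}$.

Fix $y_0$ and $s$, and let $\mathcal S_0$ be the corresponding operator for the straight line $\psi_0=\psi(y_0,s)+c(t-s)$. In the comoving frame it equals $e^{(t-s)\partial_y^2}e^{(t-s)(\mathcal L-P)}$. Choose $T$ so that its norm at $t-s=T$ is at most $1/4$.

From $\square\psi=c+\sigma$ and the hypotheses,
$$|\psi-\psi_0|\le\delta_0\big(|y-y_0|+2\sqrt{t-s}+t-s\big).$$
On each line $y=\text{const}$, the two operators $A-P$ differ in norm by at most $C|\psi-\psi_0|$. Apply Duhamel's formula to $\mathcal S-\mathcal S_0$ and evaluate it at $y=y_0$, $t=s+T$. The heat kernel has a finite first moment, so the difference is at most $C_T\delta_0$ times the norm of the initial datum.

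Since $y_0$ is arbitrary, $\|\mathcal S(s+T,s)\|\le1/2$ for small $\delta_0$. Hence $\|\mathcal S(t,s)\|\le Ce^{-2\nu(t-s)}$ for some $\nu>0$. Duhamel's formula gives the asserted bound for $\|z\|$. The gradient bound for the heat kernel, applied on $[\max(t_0,t-1),t]$, gives it for $\|z_y\|$. ∎

## Appendix B: Derivation of the equation of motion

We prove Lemma 2, using the usual decomposition into a shifted wave and a remainder [8]. For each $(y,t)$, solve
$$\int W(x-\psi)\cdot\big(\tilde u-U(x-\psi)\big)\,dx=0$$
for $\psi$ near $\phi$. The derivative with respect to $\psi$ is $1-\langle W',w\rangle$, so the implicit function theorem applies. It gives $[\chi]\le C[\tilde u-u_d]$ and
$$\psi_y=-\frac{\langle W,\tilde u_y\rangle}{1-\langle W',w\rangle}.$$
The Neumann conditions and the bound $[\chi]_1+[w]_1\le C\delta_1$ follow.

Eq. (12) becomes
$$\mathcal Hw=\sigma U'+\psi_y^2U''+Ah+g+O(|w|^2+|h|^2).\tag{B1}$$
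Eq. (6), with $V=W$ and $z=w$, gives
$$(1-\langle W',w\rangle)\sigma=\frac c2\psi_y^2-\langle W,Ah+g\rangle+O\big(\|w\|^2+\|h\|^2+|\psi_y|\,\|w\|_1\big).\tag{B2}$$
Thus $[\sigma]\le C(d+[\psi_y]^2+[w]_1^2)$, which is small. Apply Lemma 1 to Eq. (B1), absorb $[w]_1^2$, and use $\phi_y^2\le Cd$. The result is
$$[\sigma]+[w]_1\le C(d+[\chi_y]^2).\tag{B3}$$

For every $\tau>0$, Duhamel's formula over a time $\tau$ gives
$$[\chi_y]\le C\tau^{-1/2}[\chi]+C\tau^{1/2}[\square\chi].$$
Optimizing over $\tau$ and using $\square\chi=\sigma+O(\epsilon)$, we obtain
$$[\chi_y]^2\le C[\chi]\,(d+[\chi_y]^2).$$
Since $[\chi]$ is small, the last term can be absorbed. Together with Eq. (B3), this proves Eq. (13). Eq. (B2) then gives Eq. (14). If $\tilde u(0)=u_d(0)$, both $w$ and $\chi$ vanish initially, so the same estimates hold with suprema over $[0,t_1]$.

Finally, the symmetry of $R''$ gives
$$k=\langle A'^TW,w+h\rangle-\frac c2\sigma+\beta\psi_y^2+O(d^2).$$
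Eq. (6) with $V=W'$, combined with Eqs. (3) and (B1), gives
$$\square\langle W',w\rangle=\frac c2\sigma-\beta\psi_y^2+\langle W',Ah+g\rangle-\langle A'^TW,w\rangle+O(d^2+d|\psi_y|).$$
The sum of these two equations is Eq. (15). ∎

## Appendix C: Stability of the constructed fronts

Choose a smooth frame on $[-1,1]$ consisting of $\Gamma'$ and a basis of $\omega^\perp$. In this frame, the operator with $A=J$ is
$$\mathcal L=\begin{pmatrix}\ell&\mathcal L_{12}\\\mathcal L_{21}&\mathcal L_{22}-K\end{pmatrix}.$$
The operators $\ell$ and $\mathcal L_{22}$ have principal part $\partial_\xi^2$, and the off-diagonal entries have order at most one. Their coefficients are bounded and independent of $K$.

The scalar operator $\ell$ annihilates $H$, which has no zero for finite $\xi$. Its coefficients converge exponentially, and its limits at $s=\pm1$ are $\partial_\xi^2+c\partial_\xi-2(2\pm c)$. Its essential spectrum therefore lies in $\operatorname{Re}\lambda\le-2(2-c)$. By Sturm–Liouville theory [11, Sec. 2.3], the eigenvalues to the right of this half-plane are real and simple, and a nodeless eigenfunction belongs to the largest. Thus $0$ is simple, and the remaining spectrum of $\ell$ has real part at most $-3\gamma_1<0$.

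On the set $\Sigma=\{\operatorname{Re}\lambda\ge-2\gamma_1,\ |\lambda|\ge\gamma_1\}$, the resolvent $(\lambda-\ell)^{-1}:L^2\to H^1$ is uniformly bounded. For large $K$, integration by parts gives, uniformly on $\Sigma$,
$$\|(\lambda+K-\mathcal L_{22})^{-1}\|_{L^2\to H^1}\le CK^{-1/2}.$$
The Schur complement
$$\lambda-\ell-\mathcal L_{12}(\lambda+K-\mathcal L_{22})^{-1}\mathcal L_{21}$$
is therefore invertible on $\Sigma$ by a Neumann series.

This remains true when both off-diagonal entries are multiplied by any number in $[0,1]$. Along that homotopy, the spectral projection for $|\lambda|<\gamma_1$ has constant rank, equal to one. Since $\mathcal LU'=0$, the enclosed eigenvalue of $\mathcal L$ is zero. All other spectrum lies in $\operatorname{Re}\lambda<-2\gamma_1$. ∎
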